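# Non-crossing Halves The Exponent In The Cost Of A Tail Quantile For Lattice Ensembles With Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a model of the whole inverse CDF can help in estimating one conditional tail quantile. The model is an ensemble of lattices, each using at most $k\ge2$ of $D$ independent features with a known distribution. We fix $k$, use a bounded basis, and impose two moment conditions on the response. If the model is correct only at the target level $\tau$, order $D^k/\tau$ samples are needed even for constant accuracy. If it is correct at every level, the sample complexity of excess pinball loss $\tau\epsilon$ is
$$\big(D^k+D^{\lfloor k/2\rfloor}/\tau\big)/\epsilon^2,$$
up to powers of $\log(1/\tau)$, for all small $\epsilon\ge\max(\sqrt\tau,D^{-1/(6k+6)})$. No sparsity, density or smoothness assumption is used. The gain rests on a new theorem: at these accuracies, nonnegative degree-$k$ polynomials of bounded mean on the cube have metric entropy of order $D^{\lfloor k/2\rfloor}/\epsilon^2$, the same as sums of squares. We also show that minimizing a two-level expected pinball loss under the exact non-crossing constraint can fail with as many as $D^{k-1}/\tau$ samples. Our own estimator does not run in polynomial time.

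## 1 Introduction

A grid operator may want a forecast that wind output falls below only one hour in a thousand, given many weather features. Only one training example in a thousand lies below that quantile, so a model with $p$ parameters appears to need about $1000p$ examples. The remaining examples are informative about other quantiles. We ask what that information is worth if the only link between quantiles is that they belong to the same model class and do not cross.

### 1.1 Formal Definitions

Let $F(y\mid x)$ be the conditional CDF of $Y$ given $X=x$, and let $q_t(x)$ be its $t$-quantile. The pinball loss (Koenker & Bassett, 1978) is $L_\tau(y,\hat y)=\tau(y-\hat y)+(\hat y-y)_+$. We fix a target level $\tau\le1/4$; upper tails are symmetric. A predictor $f$ is scored by
$$\operatorname{Reg}(f)=\frac1\tau E\big[L_\tau(Y,f(X))-L_\tau(Y,q_\tau(X))\big]=E\int_{q_\tau(X)}^{f(X)}\Big(\frac{F(y\mid X)}{\tau}-1\Big)dy. \tag{1}$$
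Dividing by $\tau$ keeps the score meaningful in the tail, where predicting too low by $\delta$ raises the pinball loss by at most $\tau\delta$.

### 1.2 Expected Pinball Loss And Legitimate Inverse CDFs

Building on Tagasovska & Lopez-Paz (2019), Narayan et al. (2024) train one model for all quantiles by solving
$$\min_f\ E_{\mathcal T}\sum_{i=1}^n L_{\mathcal T}\big(Y_i,f(X_i,\mathcal T)\big)\quad\text{subject to } f(x,\cdot)\text{ nondecreasing for every }x. \tag{2}$$
They call a non-crossing model a *legitimate* inverse CDF and implement it with lattice ensembles. In their experiments, it often matches or beats a model trained for the target quantile alone. Their theory covers the unconditional case and separable categorical features. They leave open non-asymptotic rates for conditional estimation, and the behavior of the method with many features, where tail quantiles demand large samples.

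### 1.3 How Much Are The Other Quantiles Worth?

We show that they can be worth a polynomial factor. A $k$-way ensemble has order $D^k$ parameters. Under the assumptions of Section 2, modeling one quantile requires paying the factor $1/\tau$ on all of them (Theorem 1). With a correct legitimate inverse CDF, that factor is paid on only $D^{\lfloor k/2\rfloor}$, and this is optimal (Theorem 2).

The reason is that the gap between two quantiles is a nonnegative function in the model class. At a given resolution, there are few such functions (Theorem 4).

### 1.4 Is The Non-crossing Constraint Enough?

One might expect the constraint in (2) to deliver this gain automatically. For $k\ge3$ it need not. Theorem 3 gives an example in which every solution of (2), with two levels, has constant regret at sample sizes up to $D^{k-1}/\tau$.

### 1.5 Paper Organization

Section 2 defines the model and reviews related work. Section 3 states the statistical results, and Section 4 states the entropy theorem behind them. Section 5 lists open questions. All proofs are in the Appendix.

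## 2 Legitimate Lattice Ensembles

The features $X_1,\dots,X_D$ are independent, and their distribution is known. For each feature, fix mean-zero orthonormal functions $\phi_{i1}(X_i),\dots,\phi_{im}(X_i)$ with $\sum_\alpha\phi_{i\alpha}^2\le\Lambda^2$. The products $\phi_S$ of such functions over at most $k$ distinct features, including the empty product, are orthonormal. Let $\mathcal V$ be their span, and let $p=\dim\mathcal V$.

For uniform Boolean features, $\mathcal V$ consists of the polynomials of degree at most $k$ on $\{\pm1\}^D$. For continuous features, let $1,\phi_{i1},\dots,\phi_{im}$ span the piecewise-linear functions on fixed keypoints. Then $\mathcal V$ contains every ensemble of calibrated multilinear lattices with those keypoints, two vertices per feature, and at most $k$ features per lattice.

Throughout, $k\ge2$, $D\ge2k$ and $h=\lfloor k/2\rfloor$. Positive constants $c,C$ depend only on $k,m,\Lambda$ and may change between occurrences. Thus $cD^k\le p\le CD^k$.

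We fix the scale of the response by assuming
$$E\operatorname{Var}(Y\mid X)\le1,\qquad E|Y-q_\tau(X)|\le\log(1/\tau). \tag{3}$$
Both conditions hold after rescaling if $Y-E[Y\mid X]$ is sub-exponential. We compare two classes of distributions satisfying (3):

- In the **single-quantile model**, $q_\tau\in\mathcal V$.
- In the **inverse CDF model**, $q_t\in\mathcal V$ for every $t\in(0,1)$.

The sample complexity $n^*(\epsilon)$ of a model is the least $n$ for which some estimator, given $n$ IID examples, has regret at most $\epsilon$ with probability at least $0.9$ under every distribution in the model.

### 2.1 Related Work In Non-crossing And Tail Quantile Regression

In fixed dimension and under regularity conditions, Bondell et al. (2010) show that non-crossing constraints leave the limiting distribution of linear quantile regression unchanged. Szendrei et al. (2024) observe that, for linear models on a box, these constraints act as an $\ell_1$ bound on differences of slopes. That observation is the closest precursor of our approach. It does not extend to interactions: $(\sum_ix_i)^2/D$ is nonnegative with mean one on the cube, but its coefficients have $\ell_1$ norm $D$.

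Estimating the center first and the other quantiles relative to it is an old idea, used by He (1997) under a location-scale assumption. For high-dimensional tails, Tang et al. (2024) use sparsity and extreme-value extrapolation. We make none of these assumptions.

### 2.2 Related Work In Low-Degree Polynomials

Uniformly *bounded* low-degree polynomials on the cube can be learned from $O(\log D)$ examples (Eskenazis & Ivanisvili, 2022). Their metric entropy at a fixed accuracy is also of order $\log D$ (Eskenazis et al., 2023). Non-crossing supplies only a one-sided bound. Nonnegative polynomials of mean one have bounded $L^2$ norm, a fact used by O'Donnell & Zhao (2018). This gives entropy $O(D^k\log(1/\epsilon))$ by a volume argument, and we know of no published bound of smaller order in $D$.

Blekherman (2006) proved that nonnegative forms greatly outnumber sums of squares when measured by volume. Theorem 4 shows that, on the cube, the two classes have the same order of entropy down to a polynomially small resolution. The exponent $k-1$ in Theorem 3 is related to the observation of Alon et al. (2007) that random sets of order $D^{k-1}$ points are far from $k$-wise uniform.

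## 3 Comparison To Modeling A Single Quantile

### 3.1 The Cost Of A Single Quantile

**Theorem 1.** *In the single-quantile model, $n^*(\epsilon)\ge cD^k/\tau$ for every $\epsilon\le c$.*

### 3.2 The Cost With A Legitimate Inverse CDF

**Theorem 2.** *In the inverse CDF model, for every $0<\epsilon\le c$,*
$$n^*(\epsilon)\le\frac{C}{\epsilon^2}\Big(D^k+\frac{D^h+\epsilon^{-2k(k+1)}}{\tau}\Big)\log^C\frac1{\tau\epsilon}.$$
*If also $\epsilon\ge\max(\sqrt\tau,1/D)$, then*
$$n^*(\epsilon)\ge\frac{c}{\epsilon^2}\Big(D^k+\frac{D^h}{\tau}\Big).$$

Since $h\ge k/3$, the two bounds match up to a power of $\log(1/\tau)$ whenever $\max(\sqrt\tau,D^{-1/(6k+6)})\le\epsilon\le c$. The lower bound uses only location-scale families. In this range, assuming a shared location-scale family therefore saves at most logarithmic factors.

The upper bound starts from an identity for the conditional mean $\mu=\int_0^1q_t\,dt$:
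$$q_\tau-\mu=\int_0^\tau(q_\tau-q_t)\,dt-\int_\tau^1(q_t-q_\tau)\,dt. \tag{4}$$
Both integrals are nonnegative members of $\mathcal V$, and their means sum to $E|Y-q_\tau(X)|$. We estimate $\mu$ by least squares, for which every example is informative. The rare tail examples are needed only to select the two nonnegative corrections.

### 3.3 The Constrained Objective Can Miss The Gain

**Theorem 3.** *Let $X$ be uniform on $\{\pm1\}^D$. Let $Y\in\{0,1\}$ be independent of $X$, with $P(Y=0)=2\tau$. Suppose $D\ge C$ and $CD^k\le n\le D^{k-1}/\tau$. Solve (2) with $\mathcal T$ uniform on $\{\tau,1/2\}$ and with both $f(\cdot,\tau)$ and $f(\cdot,1/2)$ ranging over $\mathcal V$. With probability at least $0.9$, every solution has $\operatorname{Reg}(f(\cdot,\tau))\ge c$. The same holds for unconstrained minimization of the $\tau$-pinball loss over $\mathcal V$.*

This distribution belongs to the inverse CDF model. The theorem concerns the exact constraint in (2). Enforcing monotonicity separately in each lattice gives a smaller class, which excludes some legitimate inverse CDFs and is not covered here.

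### 3.4 Example: Four-Way Lattices

Take Boolean features, $k=4$, $\tau=D^{-2}$, and a small constant accuracy. The single-quantile model needs at least order $D^6$ examples. The constrained objective can still fail with $D^5$. The inverse CDF model needs only $D^4$, up to logarithms, which is the cost of estimating the conditional mean.

## 4 The Metric Entropy Of Nonnegative Polynomials

Let $\mathcal N=\{g\in\mathcal V:g\ge0,\ Eg\le1\}$. Let $\mathsf H(\epsilon)$ be the logarithm of the least number of $L^2$ balls of radius $\epsilon$ that cover $\mathcal N$.

**Theorem 4.** *For every $\epsilon>0$,*
$$\mathsf H(\epsilon)\le C\big(D^h\epsilon^{-2}+\epsilon^{-2k(k+1)}\big).$$
*For $D^{-1/2}\le\epsilon\le c$, we have $\mathsf H(\epsilon)\ge cD^h\epsilon^{-2}$. On the Boolean cube, this lower bound already holds for the sums of squares of degree-$h$ polynomials in $\mathcal N$.*

The proof reduces to the cube and uses two lemmas. A *frame of order $j$* is an ordered partition $I_1,\dots,I_j$ of the coordinates. Writing $\hat g$ for the coefficients of $g$, a frame defines the tensor
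$$U_g(i_1,\dots,i_j)=\hat g(\{i_1,\dots,i_j\}),\qquad i_v\in I_v.$$
We call the positions $1,\dots,j$ its *legs* and give tensors the Euclidean norm. A matrix *acts on the legs $R$* if its columns are indexed by $\prod_{v\in R}I_v$. It is applied to a tensor by leaving the other legs unchanged. Its trace and Hilbert–Schmidt norm are those of the matrix itself.

**Lemma 1.** *Fix a frame of order $2\le j\le k$ and a leg $w$. There are at most $C$ linear maps $g\mapsto G_\pi(g)$, with integers $2\le r_\pi\le k$ and sets of legs $R_\pi\ni w$, such that:*

1. *The matrix $G_\pi(g)$ acts on the legs $R_\pi$, and $\|G_\pi(g)\|_{HS}\le\|g\|_2$.*
2. *We have $|R_\pi|\le h$, and $|R_\pi|\le h-1$ if $r_\pi\ge3$.*
3. *For each $g\in\mathcal N$ there is a diagonal matrix $\Theta(g)$ on leg $w$, with $\|\Theta(g)\|_{HS}\le C$, such that for every $\lambda\ge1$ and every tensor $T$,*
$$\lambda|\langle U_g,T\rangle|\le\|T\|+C\sum_\pi\lambda^{r_\pi}\|G_\pi(g)T\|+C\lambda^{k+1}\|\Theta(g)T\|. \tag{5}$$

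Each leg thus confines $U_g$ to an ellipsoid described by matrices on at most $h$ legs. Each ellipsoid may be large. The next lemma shows that their intersection is close to a subspace whose dimension does not depend on $D$.

**Lemma 2.** *Let $a\ge1$. For each leg $w$, let $A_w=\sum_{R\ni w}A_{w,R}$, where $A_{w,R}\succeq0$ acts on the legs $R$ and has trace at most $a^2$. Put $\Pi_w=I-(I+A_w)^{-1}$. Then, on the full tensor space,*
$$\|\Pi_1\cdots\Pi_j\|_{HS}\le Ca^j.$$

The sharp factor $\epsilon^{-2}$ comes from refining an approximation one scale at a time. The maps $G_\pi$ are linear, so once $g$ is known to accuracy $\epsilon$, only a perturbation of size $\epsilon$ in each matrix remains to be described.

## 5 Conclusions And Some Open Questions

For well-specified lattice ensembles with independent features, a legitimate inverse CDF reduces the number of parameters that must be learned from tail examples from order $D^k$ to order $D^{\lfloor k/2\rfloor}$. This is optimal up to logarithms in the range of Theorem 2.

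We have not determined the entropy at every resolution. Some second term is necessary in Theorem 4 when $k\ge3$. Indeed, most degree-$k$ forms with random sign coefficients have supremum norm $O(\sqrt D)$ times their $L^2$ norm, which gives $\mathsf H(cD^{-1/2})\ge cD^k$. We conjecture that the exponent $2k(k+1)$ can be replaced by $2k$, up to logarithmic factors.

Our estimator searches exponentially large nets. It is open whether a polynomial-time method can match it. Dependent features and approximately correct models also remain open.

**Broader Impact Statement.** The savings proved here require the model to be correct at all levels. They should not be assumed in safety-critical forecasting without checking that premise.

## References

N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld, and N. Xie. Testing $k$-wise and almost $k$-wise independence. *STOC*, 2007.

G. Blekherman. There are significantly more nonnegative polynomials than sums of squares. *Israel Journal of Mathematics*, 2006.

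H. Bondell, B. Reich, and H. Wang. Noncrossing quantile regression curve estimation. *Biometrika*, 2010.

A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

A. Eskenazis, P. Ivanisvili, and L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*, 2023.

X. He. Quantile curves without crossing. *The American Statistician*, 1997.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 1978.

T. Narayan, S. Wang, K. Canini, and M. Gupta. Expected pinball loss for quantile regression and inverse CDF estimation. *TMLR*, 2024.

R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 1986.

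E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 2009.

T. Szendrei, A. Bhattacharjee, and M. Schaffer. Fused LASSO as non-crossing quantile regression. arXiv:2403.14036, 2024.

N. Tagasovska and D. Lopez-Paz. Single-model uncertainties for deep learning. *NeurIPS*, 2019.

Y. Tang, H. J. Wang, and D. Li. High-dimensional extreme quantile regression. arXiv:2411.13822, 2024.

# A Appendix

## A.1 Moments And Reduction To The Cube

We use the standard hypercontractive bound
$$\|f\|_s\le(\Lambda^2s)^{k/2}\|f\|_2,\qquad f\in\mathcal V,\ s\ge2. \tag{6}$$
To obtain it, recall that $\|A+B\|_s^2\le\|A\|_s^2+(s-1)\|B\|_s^2$ when $E[B\mid A]=0$ (Rio, 2009). Separate the last feature by writing $f=f_0+\sum_\alpha\phi_{D\alpha}f_\alpha$. Then $\|f\|_s^2\le\|f_0\|_s^2+s\Lambda^2\sum_\alpha\|f_\alpha\|_s^2$, and induction on $D$ gives (6).

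The Paley–Zygmund inequality now gives
$$P(|f|\ge\|f\|_2/2)\ge c,\qquad\text{and hence}\qquad\|f\|_2\le C\|f\|_1. \tag{7}$$
In particular, $\|g\|_2\le C$ on $\mathcal N$.

Two linear maps transfer Theorem 4 between general features and the cube. The first is a Riesz product. For $\sigma\in\{\pm1\}^{mD}$, set
$$g^\flat(\sigma)=E\Big[g(X)\prod_i\Big(1+\frac{\sum_\alpha\sigma_{i\alpha}\phi_{i\alpha}(X_i)}{\sqrt m\,\Lambda}\Big)\Big].$$
Every factor in the product is nonnegative. The second map sends a multilinear polynomial $g$ on $\{\pm1\}^D$ to
$$g^\sharp(X)=g\big(\phi_{11}(X_1)/\Lambda,\dots,\phi_{D1}(X_D)/\Lambda\big).$$
A multilinear polynomial that is nonnegative on $\{\pm1\}^D$ is nonnegative on $[-1,1]^D$. So both maps preserve nonnegativity, the mean and the degree bound. Both multiply each coefficient by a number between $c$ and $1$. It therefore suffices to prove Theorem 4 on the uniform cube.

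## A.2 Proof Of Lemma 1

By homogeneity, assume $\|T\|=1$. For $i\in I_w$, put $t_i(x)=\sum_eT(i,e)x^e$, where $e$ selects one coordinate from each other block and $x^e$ is their product. Then $\sum_i\|t_i\|_2^2=1$. Expand
$$g=\sum_{B\subseteq I_w}g_B\,x^B,$$
where $g_B$ depends on coordinates outside $I_w$ and has degree at most $k-|B|$.

Let $\bar t_i$ be $t_i$ clipped to $[-1/\lambda,1/\lambda]$, and define
$$a_r=\sum_{|B|=r}E[g_Bt^B],\qquad\bar a_r=\sum_{|B|=r}E[g_B\bar t^B].$$
Note that $a_1=\langle U_g,T\rangle$. Substituting $x_i=\lambda\bar t_i$ for all $i\in I_w$ leaves $g$ nonnegative, as does substituting $x_i=-\lambda\bar t_i$. Taking expectations gives
$$\lambda|\bar a_1|\le1+\sum_{r=2}^k\lambda^r|\bar a_r|. \tag{8}$$

**Removing the clipping.** Put $\theta_i=(\sum_{B\ni i}g_B^2)^{1/2}$ and $\Theta(g)=\operatorname{diag}(\|\theta_i\|_2)$. Then $\|\Theta(g)\|_{HS}^2\le k\|g\|_2^2\le C$. Since $|t_i-\bar t_i|\le\lambda t_i^2$, telescoping the products and applying Cauchy–Schwarz gives
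$$|a_r-\bar a_r|\le\lambda\sum_iE\big[\theta_i\,t_i^2\,|t|^{r-1}\big],\qquad |t|^2=\sum_it_i^2.$$
By (6) and Minkowski's inequality, the moments of $|t|$ are bounded. Hölder's inequality and (6) then give
$$|a_r-\bar a_r|\le C\lambda\sum_i\|\theta_i\|_2\|t_i\|_2^2\le C\lambda\|\Theta(g)T\|. \tag{9}$$

**Expanding $a_r$ for $r\ge2$.** We have
$$a_r=\sum_{s=0}^{k-r}\ \sum_{b,d,e^1,\dots,e^r}G(b,d)\prod_{l=1}^rT(b_l,e^l)\ E\big[x_{d_1}\cdots x_{d_s}x^{e^1}\cdots x^{e^r}\big].$$
Here $G(b,d)=\hat g(\{b_1,\dots,b_r,d_1,\dots,d_s\})$ if $b_1<\dots<b_r$ lie in $I_w$ and $d_1<\dots<d_s$ lie outside it. Otherwise $G(b,d)=0$. We also extend $T$ by zero, so all indices range over all coordinates.

Apply the moment–cumulant formula to the expectation. It is a linear combination, with bounded coefficients, of indicators that the indices are constant on each part of a partition of the factors. Only parts of even size occur. A part containing two positions of the same tensor contributes zero, because $G$ and $T$ vanish on repeated indices.

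Thus $a_r$ is a bounded linear combination of at most $C$ contractions of $G$ with $r$ copies of $T$. In each contraction, every index occurs in at least two tensors and at most once in each.

Any contraction with this property is bounded by the product of the norms of its tensors. To see this, sum over one index at a time, using $\sum_i\prod_l|u_l(i)|\le\prod_l\|u_l\|$ for two or more vectors.

**Bounding one contraction $\pi$.** Call an index *private* to a copy of $T$ if it occurs only in that copy and in $G$. Each $b_l$ is private. Since $G$ has at most $k$ indices, some copy has at most $k/r$ private indices. Fix such a copy, let $R_\pi\ni w$ be the legs carrying its private indices, and put $r_\pi=r$.

Group the indices as follows:

- $u$: the private indices of this copy;
- $y$: its other indices that also occur in $G$;
- $z$: its remaining indices;
- $v$: the remaining indices of $G$.

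Each index in $y,z,v$ occurs in another copy of $T$. Let $W(y,z,v)$ be the product of the other copies, summed over all indices outside these groups. Pairing $W$ with an arbitrary unit tensor and using the contraction bound shows that $\|W\|\le1$. The contraction $\pi$ therefore has absolute value
$$\Big|\sum_{y,z,v}W(y,z,v)\sum_uG(u,y,v)T(u,y,z)\Big|\le\Big(\sum_{y,y',z,v}\Big(\sum_uG(u,y,v)T(u,y',z)\Big)^2\Big)^{1/2}.$$
The right side is $\|G_\pi(g)T\|$, where $G_\pi(g)$ is $G$ arranged with rows $(y,v)$ and columns $u$. This matrix is linear in $g$ and has Hilbert–Schmidt norm at most $\|g\|_2$. Together with (8) and (9), this proves (5).

Finally, $|R_\pi|\le\lfloor k/r\rfloor\le h$. For $k\ge4$ and $r\ge3$, we have $\lfloor k/r\rfloor\le h-1$. For $k=r=3$, the term $a_3$ vanishes and can be omitted. Indeed, each $g_B$ is then constant, and flipping all signs in a block other than $I_w$ negates $t^B$. ∎

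## A.3 Proof Of Lemma 2

Call a square matrix *tame on $J$* if it acts on the legs $J$ and has Hilbert–Schmidt norm at most $a^{|J|}$. The identity is tame on the empty set. If $B$ acts on $R$ and $H$ acts on $J$, then $BH$ acts on $R\cup J$. Cauchy–Schwarz over the shared legs gives $\|BH\|_{HS}\le\|B\|_{HS}\|H\|_{HS}$.

Fix $w$. Write $A=A_w$, $A_R=A_{w,R}$, and $A^J=\sum_{R\subseteq J}A_R$.

*Claim.* Suppose $K$ acts on $J$ and $H=(I+A^J)^{-1}K$ is tame on $J$. Then $(I+A)^{-1}K$ equals $H$ plus at most $C$ matrices, each tame on a set containing $J\cup\{w\}$.

We use downward induction on $J$. The resolvent identity gives
$$(I+A)^{-1}K=H-\sum_{R\not\subseteq J}(I+A)^{-1}A_RH.$$
If $J$ contains all the legs, the sum is empty. Otherwise, consider one term and put $J'=J\cup R$. Since $A_R\preceq A^{J'}$, the matrix $(I+A^{J'})^{-1}A_R^{1/2}$ has operator norm at most one. Hence
$$\|(I+A^{J'})^{-1}A_RH\|_{HS}\le\|A_R^{1/2}\|_{HS}\|H\|_{HS}\le a^{|J|+1}\le a^{|J'|}.$$
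The induction hypothesis applies to $A_RH$ on $J'$, which contains $w$. This proves the claim.

Now let $K$ be tame on $J$. Then $(I+A^J)^{-1}K$ is also tame on $J$, so the claim applies. If $w\notin J$, then $A^J=0$, and the first term cancels in $\Pi_wK=K-(I+A)^{-1}K$. Whether or not $w\in J$, it follows that $\Pi_wK$ is a sum of at most $C$ matrices tame on sets containing $J\cup\{w\}$.

Start from the identity and apply $\Pi_j,\dots,\Pi_1$. The result is a sum of at most $C$ matrices tame on all $j$ legs. ∎

## A.4 Proof Of Theorem 4

**Upper bound.** Fix $\bar g\in\mathcal N$, and let $\epsilon$ be at most the diameter of $\mathcal N$. We show that
$$\{g\in\mathcal N:\|g-\bar g\|_2\le\epsilon\}$$
can be covered by $\exp(CQ)$ balls of radius $\epsilon/4$, where $Q=D^h\epsilon^{-2}+\epsilon^{-2k(k+1)}$. Moving the centers into $\mathcal N$ gives radius $\epsilon/2$. Summing over dyadic scales then proves the upper bound.

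Let $\gamma$ be a small constant, and put $\lambda=1/(\gamma\epsilon)\ge1$. Below, $C_\gamma$ may depend on $\gamma$, but $C$ does not.

*Step 1: describe the ellipsoids.* Fix a frame of order $h<j\le k$, and put $U=U_g-U_{\bar g}$, so $\|U\|\le\epsilon$. For each leg $w$, apply (5) to $g$ and to $\bar g$, using $G_\pi(g)=G_\pi(\bar g)+G_\pi(g-\bar g)$. This gives
$$\lambda|\langle U,T\rangle|\le2\|T\|+C\sum_B\|BT\|. \tag{10}$$
The sum has at most $C$ terms. Each $B$ acts on a set of legs containing $w$ and has Hilbert–Schmidt norm at most $C\lambda^{k+1}$. Replacing $B$ by $(B^\top B)^{1/2}$, we may take it square.

The matrices determined by $\bar g$ are already known. The others are of three kinds:

1. Those from $\lambda^2G_\pi(g-\bar g)$ with $r_\pi=2$ have dimension at most $D^h$ and Hilbert–Schmidt norm at most $\lambda^2\epsilon=\gamma^{-2}\epsilon^{-1}$.
2. Those with $r_\pi\ge3$ have dimension at most $D^{h-1}$ and Hilbert–Schmidt norm at most $C\lambda^k$.
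3. The matrix $\lambda^{k+1}\Theta(g)$ is diagonal.

Round each of them to within operator norm one, staying in its Hilbert–Schmidt ball. To count the choices, use the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). It states that a Euclidean ball of radius $b$ has a $1$-net, in any norm, of log-size at most $Cb^2(E\|\Gamma\|)^2$, where $\Gamma$ is standard Gaussian. For $d\times d$ matrices in operator norm, this is at most $Cb^2d$.

For the diagonal matrix, round entries toward zero. The number of integer vectors of norm at most $b$ is at most $e^{b^2}(\sum_{z\in\mathbb Z}e^{-z^2})^D\le e^{b^2+D}$.

The log-number of choices, over all legs, is therefore at most
$$C_\gamma\big(D^h\epsilon^{-2}+D^{h-1}\epsilon^{-2k}+D+\epsilon^{-2k-2}\big)\le C_\gamma Q.$$
Here we used $D^{h-1}\epsilon^{-2k}\le D^h+\epsilon^{-2kh}$.

*Step 2: intersect the ellipsoids.* Let $A_w=\sum\tilde B^\top\tilde B$, summed over the known and rounded matrices for leg $w$. By (10),
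$$\lambda|\langle U,T\rangle|\le C\langle T,(I+A_w)T\rangle^{1/2}.$$
Taking $T=(I+A_w)^{-1}U$ gives $\|T\|^2\le\langle U,T\rangle\le C\lambda^{-2}$. In other words, $\|U-\Pi_wU\|\le C\gamma\epsilon$.

Each $\Pi_w$ is a contraction, so $\Pi=\Pi_1\cdots\Pi_j$ satisfies $\|U-\Pi U\|\le C\gamma\epsilon$. By Lemma 2 with $a=C\lambda^{k+1}$, at most $C_\gamma\epsilon^{-2k(k+1)}$ singular values of $\Pi$ exceed $\gamma$. Thus $U$ is within $C\gamma\epsilon$ of the $\epsilon$-ball of a known subspace of at most that dimension. A $\gamma\epsilon$-net of this ball has log-size at most $C_\gamma Q$. So $U$ can be specified to accuracy $C\gamma\epsilon$ from a list of log-size $C_\gamma Q$.

*Step 3: combine frames.* We use Maurey's sampling argument. Assign coordinates independently and uniformly to $j$ blocks. A given $j$-set meets every block with probability $j!/j^j$. The degree-$j$ part of $g-\bar g$ is therefore $j^j/j!$ times the expectation of the polynomial with coefficient tensor $U$.

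Each such polynomial has norm at most $\epsilon$. By a variance calculation, an average over some $\lceil\gamma^{-2}\rceil$ frames approximates the expectation within $\gamma\epsilon$. There are $j^D$ frames, so the choices of frames have log-count at most $C_\gamma D$. Apply Steps 1 and 2 to each chosen frame. Averaging keeps the error at most $C\gamma\epsilon$.

The part of degree at most $h$ lies in an $\epsilon$-ball of dimension at most $CD^h$, which we cover directly. The total error is $C\gamma\epsilon$. Choose $\gamma$ to make it at most $\epsilon/4$.

**Lower bound.** Let $1\le r\le D/2$. Let $\chi_1,\dots,\chi_M$ be the degree-$h$ monomials in the last $\lceil D/2\rceil$ coordinates, so $M\ge cD^h$. With $N=rM$ and $\omega\in\{\pm1\}^N$, define
$$g_\omega=\frac1{2r}\sum_{l=1}^r\Big(x_l+\frac1{\sqrt M}\sum_{s=1}^M\omega_{ls}\chi_s\Big)^2.$$
Each $g_\omega$ is a sum of squares of mean one. Write $d_H$ for Hamming distance. For uniform $\omega$,
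$$\|g_\omega-g_{\omega'}\|_2^2\ge\frac{c\,d_H(\omega,\omega')}{rN},\qquad E_\omega\|g_\omega-E_\omega g_\omega\|_2^2\le\frac Cr. \tag{11}$$
The first bound follows from the coefficients of $x_l\chi_s$. The second holds because the $r$ summands are independent and have bounded norm by (6).

Take $r=\lfloor c'\epsilon^{-2}\rfloor$ with $c'$ small. Any two members in one $\epsilon$-ball then satisfy $d_H\le N/4$. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-N/8}$ of the family. Hence $\mathsf H(\epsilon)\ge N/8\ge cD^h\epsilon^{-2}$. ∎

## A.5 Proof Of The Upper Bound In Theorem 2

It suffices to reach regret $C\epsilon$ using two independent samples of size $n$. Write $P_n$ for an empirical average, and put
$$q=q_\tau,\qquad\ell=\log(1/\tau),\qquad\beta=2k(k+1),\qquad K=e\Big(4\Lambda^2\log\frac1{\tau\epsilon}\Big)^{k/2}.$$
If $f\in\mathcal V$ and $\|f\|_2\le\sigma$, then (6) and Markov's inequality give $P(|f|>K\sigma)\le(\tau\epsilon)^4$. By Cauchy–Schwarz,
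$$E(|f|-K\sigma)_+\le\sigma(\tau\epsilon)^2. \tag{12}$$

**The mean.** Let $\hat\mu$ be the least squares fit in $\mathcal V$ on the first sample. Oliveira (2016) shows the following for an isotropic vector in $\mathbb R^p$ whose linear forms have $L^4$ norm at most a constant times their $L^2$ norm. If $n\ge Cp$, its empirical second-moment matrix is at least $I/2$ with probability at least $0.99$.

By (6), this applies to $\phi=(\phi_S)$. On that event, $\|\hat\mu-\mu\|_2\le2\|P_n[(Y-\mu)\phi]\|$. The right side has mean square at most $Cp/n$ by (3). Thus $n\ge CpK^2/\epsilon^2$ ensures $\|\hat\mu-\mu\|_2\le\epsilon/K$ with probability at least $0.98$. Condition on such a first sample.

**The candidates.** By (3) and (4), $q-\mu\in\ell(\mathcal N-\mathcal N)$. Let $\sigma_0=C\ell$ bound the norms in this set, and put $\sigma_i=2^{-i}\sigma_0$. Let $J$ be the first index with $\sigma_J\le\epsilon/K$. Choose minimal $\sigma_i$-nets $\mathcal K_i$ of the set, with $\mathcal K_0=\{0\}$.

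Put $b_i=3K\sigma_i$, so $b_i\ge\epsilon$ for $i\le J$. For each sequence $v_i\in\mathcal K_i$, define
$$\delta_i=b_i+\operatorname{clip}_{[-b_i,b_i]}(v_i-v_{i-1}),\qquad f_0=\hat\mu-2\epsilon-\sum_{i=1}^Jb_i,\qquad f_i=f_{i-1}+\delta_i.$$
The candidates are the functions $f=f_J$. Our estimator $\hat f$ minimizes the $\tau$-pinball loss over the candidates on the second sample. Each chain increases pointwise, as in chaining with brackets. This will let us control variances without a density assumption.

**One candidate is good.** Choose each $v_i$ nearest to $q-\mu$, and call the resulting candidate $f^*$. Then $\|v_i-v_{i-1}\|_2\le3\sigma_i$. By (12), the total clipping error has $L^1$ norm at most $C\ell(\tau\epsilon)^2\le C\tau\epsilon$.

Apart from that error, $f^*-q=e_0-2\epsilon$, where $e_0=\hat\mu+v_J-q$ has norm at most $2\epsilon/K$. Applying (12) again gives $E(f^*-q)_+\le C\tau\epsilon$. Also $E(q-f^*)_+\le C\epsilon$. By (1),
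$$\operatorname{Reg}(f^*)\le E(q-f^*)_++\tau^{-1}E(f^*-q)_+\le C\epsilon.$$

**Uniform deviations.** For any candidate $f$,
$$\frac{L_\tau(Y,f)-L_\tau(Y,f_0)}{\tau}=\sum_{i=1}^JZ_i,\qquad Z_i=\frac{(f_i-Y)_+-(f_{i-1}-Y)_+}{\tau}-\delta_i.$$
We have $-2b_i\le Z_i\le2b_i/\tau$. The integrand in (1) is nonpositive below $q$ and nonnegative above it. Since $f_{i-1}\le f_i\le f$,
$$EZ_i=E\int_{f_{i-1}}^{f_i}\Big(\frac{F(y\mid X)}{\tau}-1\Big)dy\le\operatorname{Reg}(f).$$
It follows that
$$EZ_i^2\le\frac{2b_i}{\tau}E|Z_i|\le\frac{2b_i}{\tau}\big(\operatorname{Reg}(f)+4b_i\big).$$

The variable $Z_i$ is determined by $v_1,\dots,v_i$. By Theorem 4, it has at most $e^{H_i}$ possibilities, where we may take
$$H_i=C\big(D^h(\ell/\sigma_i)^2+(\ell/\sigma_i)^\beta\big)\ge i+5.$$
Bernstein's inequality and a union bound show that, with probability at least $0.99$, all candidates and all $i$ satisfy
$$|(P_n-E)Z_i|\le C\sqrt{\frac{b_iH_i(\operatorname{Reg}(f)+b_i)}{n\tau}}+C\frac{b_iH_i}{n\tau}. \tag{13}$$
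Moreover, for every $i\le J$,
$$b_i^2H_i\le A:=CK^2\ell^2\big(D^h+(K\ell/\epsilon)^\beta\big).$$
If $n\tau\ge CJ^2A/\epsilon^2$, then $b_i\ge\epsilon$ makes (13) at most $(\operatorname{Reg}(f)+\epsilon)/(2J)$. Sum over $i$ and compare $\hat f$ with $f^*$ to obtain
$$\operatorname{Reg}(\hat f)\le3\operatorname{Reg}(f^*)+2\epsilon\le C\epsilon.$$
Each of $J,K,\ell$ is at most a power of $\log(1/(\tau\epsilon))$, up to a constant. The two requirements on $n$ therefore give the stated bound. ∎

## A.6 Proofs Of Theorem 1 And The Lower Bound In Theorem 2

We use a standard testing argument with the metric $d(f,f')=E\min(|f-f'|,1)$.

**Lemma 3.** *Let $\omega$ be uniform on $\{\pm1\}^N$, and let $P_\omega$ have $\tau$-quantile $q^\omega\in\mathcal V$. Suppose*
$$c\rho^2d_H(\omega,\omega')/N\le\|q^\omega-q^{\omega'}\|_2^2\le C,$$
*and $E_\omega\operatorname{KL}(P_\omega\|P_0)\le\kappa$ for some $P_0$. If $n\kappa\le N/50$, every estimator satisfies $d(\hat f,q^\omega)\ge c\rho$ with probability at least $1/4$ over $\omega$ and the sample.*

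*Proof.* Let $\hat\omega$ minimize $d(\hat f,q^{\hat\omega})$, and put $\delta=Ed_H(\hat\omega,\omega)/N$. Fano's inequality for each coordinate gives
$$2N(1/2-\delta)^2\le I(\omega;\hat\omega)\le n\kappa.$$
Thus $\delta\ge0.4$, and $d_H(\hat\omega,\omega)\ge N/5$ with probability at least $1/4$. On that event, (7) gives $d(q^{\hat\omega},q^\omega)\ge c\rho$. The triangle inequality finishes the proof. ∎

The families below satisfy (3) up to constant factors. Multiplying $Y$ by a small constant enforces (3) and scales the regret by that constant. For $\rho\le1$ and $\omega\in\{\pm1\}^p$, write
$$u_\omega=\rho\,p^{-1/2}\sum_S\omega_S\phi_S.$$

**The term $D^k/\epsilon^2$.** Let $\Phi$ be the standard normal CDF. Choose $W$ with $\Phi(-W)=\tau/2$, and put $b=\tau/(1-\tau)$. Set $Y=u_\omega(X)+\xi$, where $\xi$ is independent of $X$ with mixture law
$$b\,\mathrm{Normal}(0,\tau)+(1-b)\,\mathrm{Normal}(W,1).$$
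The second arguments are variances. All quantiles lie in $\mathcal V$, and $q^\omega=u_\omega$. The scale conditions follow from $W\le C\sqrt{\log(1/\tau)}$.

By convexity of KL divergence, shifting $\xi$ by $u$ costs at most $bu^2/(2\tau)+u^2/2\le2u^2$. So $\kappa\le2\rho^2$. The CDF of $\xi$ differs from $\tau$ by at least $\tau/3$ outside $[-\sqrt\tau,\sqrt\tau]$. Therefore
$$\operatorname{Reg}(f)\ge\big(d(f,q^\omega)-\sqrt\tau\big)/3.$$
Take $\rho$ to be a large constant times $\epsilon$. Since $\epsilon\ge\sqrt\tau$, Lemma 3 gives $n^*(\epsilon)\ge cp/\epsilon^2$.

**The term $D^h/(\tau\epsilon^2)$.** Take the family in (11) and put $s_\omega=1+g_\omega^\sharp$. Set
$$Y=-s_\omega(X)\,B\,Z,$$
where $B$ is Bernoulli$(2\tau)$, $Z$ is standard exponential, and $X,B,Z$ are independent. Every quantile is a multiple of $s_\omega$, and $q^\omega=-s_\omega\log2$. The scale conditions follow from $\|s_\omega\|_2\le C$.

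The KL divergence between exponentials with means $s,s'\ge1$ is $s/s'-1-\log(s/s')\le(s-s')^2$. Using $E_\omega s_\omega$ as the reference scale, (11) gives $\kappa\le C\tau/r$ and $\rho=r^{-1/2}$.

For $y<0$, we have $F(y\mid x)=2\tau e^{y/s_\omega(x)}$. An error $\Delta$ at $x$ therefore has conditional regret at least $c\min(|\Delta|,1)^2/s_\omega(x)$. Since $Es_\omega=2$, Cauchy–Schwarz gives $\operatorname{Reg}(f)\ge c\,d(f,q^\omega)^2$.

Lemma 3, with $N=rM$, now forces regret at least $c/r$ with probability at least $1/4$ whenever $n\le cr^2D^h/\tau$. Take $r=\lfloor c'/\epsilon\rfloor$ with $c'$ small. This is at most $D/2$ when $\epsilon\ge1/D$, which completes the proof of Theorem 2. ∎

**Proof of Theorem 1.** Take $\rho=1$ and put $q^\omega=u_\omega+\log(\tau/(1-\tau))$. Given $X=x$, with probability $\tau$ draw a standard logistic variable conditioned to lie below $q^\omega(x)$. Otherwise draw it conditioned to lie above $q^\omega(x)$. The $\tau$-quantile is $q^\omega$.

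Abbreviate $u=u_\omega(x)$. The upper piece has second moment at most $C(1+u^2)$. The lower piece has weight $\tau$ and second moment at most $C(1+u^2+\log^2(1/\tau))$. These bounds give the scale conditions.

The conditional KL divergence from the standard logistic law is
$$\log(1-\tau+\tau e^u)-\tau u\le\tau(e^u-1-u).$$
For each $x$, the variable $u_\omega(x)$ is a Rademacher sum of variance at most $\Lambda^{2k}$. Hence $E_\omega E_Xe^{|u_\omega|}\le C$ and $\kappa\le C\tau$.

Within distance one of the quantile, the conditional density is at least $c\tau e^{-|u|}$. By (1) and Cauchy–Schwarz,
$$d(f,q^\omega)^2\le C\operatorname{Reg}(f)\,E_Xe^{|u_\omega|}.$$
By Markov's inequality, the last expectation is at most a constant for $95\%$ of the $\omega$. For $n\le cp/\tau$, Lemma 3 therefore gives regret at least $c$ with probability at least $1/5$. ∎

## A.7 Proof Of Theorem 3

The assumptions imply $\tau\le1/(CD)$, so we may take $\tau\le1/20$. Here $q_\tau=0$, and (1) gives $\operatorname{Reg}(f)\ge E|f|$.

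**The median is fitted exactly.** Given a feasible pair $f_1\le f_2$, put $e=f_2-1$. The pair $(f_1-e,1)$ is also feasible. Switching to it lowers the sum of the two empirical losses by at least $P_n[|e|\psi(Y)]$, where $\psi(1)=1/2-\tau$ and $\psi(0)=-3/2$.

Since $E\psi(Y)\ge1/4$, (7) gives $E[|e|\psi(Y)]\ge c\|e\|_2$. Symmetrization and the contraction inequality give
$$E\sup_{e\in\mathcal V,\ \|e\|_2\le1}\big|(P_n-E)[|e|\psi(Y)]\big|\le C\sqrt{p/n}.$$
With probability at least $0.99$, the switch is therefore a strict improvement for every $e\ne0$. On this event every solution has $f_2=1$, and $f_1$ minimizes
$$\Psi(f)=-P_nf+\tau^{-1}P_n(f-Y)_+$$
over $\{f\in\mathcal V:f\le1\}$.

**A bounded polynomial marks the tail examples.** Define
$$\mathsf k(x,x')=\binom Dk^{-1}\sum_{|S|=k}x^Sx'^S,\qquad v(x)=\sum_{i:Y_i=0}\mathsf k(X_i,x).$$
For fixed $x$, the variable $Z=\mathsf k(X,x)$ has mean zero, variance $\binom Dk^{-1}$, and $|Z|\le1$. By (6), for $0\le u\le1$,
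$$P(|Z|>u)\le Ce^{-cDu^{2/k}}\le Ce^{-cDu}.$$
Choose $c_1$ so that $Ee^{2c_1D|Z|}\le C$. Taylor's formula and Cauchy–Schwarz give
$$Ee^{\pm c_1DZ}\le1+CD^2\|Z\|_4^2\le1+CD^{2-k}.$$
Consequently $Ee^{\pm c_1Dv(x)}\le\exp(Cn\tau D^{2-k})\le e^{CD}$. A union bound over the cube shows that $\|v\|_\infty\le C_2$ with probability at least $0.99$, for a constant $C_2$.

**Every minimizer overfits.** Put $s=1/(1+C_2)$ and $f^\circ=s(1-v)$. On the preceding event, $f^\circ\le1$.

Write $v(X_i)=\mathbf 1\{Y_i=0\}+v_i$. Conditional on $(X_i,Y_i)$, the remainder $v_i$ has mean square at most $2n\tau/\binom Dk\le C/D$. We have $\Psi(f^\circ)\le-s+s\Xi$, where
$$\Xi=P_n\mathbf 1\{Y=0\}+\frac1n\sum_i|v_i|+\frac1{n\tau}\sum_{i:Y_i=0}|v_i|,\qquad E\Xi\le2\tau+\frac C{\sqrt D}.$$
Thus $\Xi\le1/2$ with probability at least $0.99$. Since $\Psi(f)\ge-P_nf$, every minimizer $\hat f$, constrained or not, then has $P_n\hat f\ge s/2$.

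Finally, $P_n\hat f\le\|\hat f\|_2\|P_n\phi\|$ and $E\|P_n\phi\|^2\le1+p/n\le2$. So $\|P_n\phi\|\le C$ with probability at least $0.99$. On the intersection of the four events, $\|\hat f\|_2\ge c$. By (7),
$$\operatorname{Reg}(\hat f)\ge\|\hat f\|_1\ge c.\qquad∎$$
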